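\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fix}{\mathrm{Fix}}

\title{Fixed points of signed networks, the feedback bound, and small alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the number of fixed points allowed by a signed digraph depends on the size $s$ of the alphabet. If the guessing number of an unsigned digraph reaches the feedback bound over one alphabet, then it tends to that bound as $s$ grows. We first show that this fails for signed digraphs: the guessing number can reach the bound over the Boolean alphabet and stay a fixed distance below it over all other alphabets. More generally, a non-empty set of alphabet sizes can be singled out in this way if and only if it is finite or cofinite, and negative arcs suffice. We then prove that a digraph with only positive arcs which misses the feedback bound loses a factor of order at least $s$ in its number of fixed points. We finally show that, for fixed $n \ge 5$, the maximum number of fixed points on the positive clique with $n$ vertices has order $s^{n-3}$. This answers a question of Gadouleau, Richard and Riis.
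\end{abstract}

\section{Introduction} \label{sec:intro}

A network of $n$ automata over the alphabet $[s] = \{0,\dots,s-1\}$ is a map $f = (f_0,\dots,f_{n-1}) : [s]^n \to [s]^n$; it is Boolean if $s=2$. Such maps are a standard model of gene regulation \cite{Kau69, Tho73}, in which $x_i$ is the level of expression of gene $i$ and the fixed points of $f$ are the steady states. Usually one only knows a signed digraph $D$, which records the genes that may act on each gene and whether they activate or inhibit it. The number $s$ of levels is chosen by the modeller, and one would like to know what depends on this choice.

Different alphabets are compared by means of the guessing number $g(D,s)$, the logarithm in base $s$ of the largest number of fixed points of a network on $D$. It is at least the maximum number $c^+$ of disjoint non-negative cycles. By the feedback bound \cite{Ara08, Ric09}, it is at most the minimum number $k^+$ of vertices meeting all those cycles. We say that $D$ is {\em solvable} over $[s]$ if $g(D,s) = k^+$. The term comes from network coding, whose solvability problem was put in this form by Riis \cite{Rii07}.

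Without signs, solvability can be lost when the alphabet is enlarged \cite{DFZ04}, but large alphabets are never worse in the long run. Running $r$ copies of a network in parallel gives $g(D,s^r) \ge g(D,s)$, and $g(D,s)$ tends to its supremum (see \cite{GR11, GRR15}). In particular, an unsigned digraph which is solvable over one alphabet is solvable over infinitely many, and its guessing number tends to $k^+$.

Parallel copies need not respect signs. Gadouleau, Richard and Riis \cite{GRR15} found that the guessing number of the positive triangle exceeds its limit for every $s \ge 3$. However, that digraph is not solvable over any alphabet, and its Boolean guessing number is equal to the limit. Moreover, when all arcs are positive, solvability does not depend on the alphabet at all \cite{GRF16}. This leads to the following question, which does not seem to have been considered. {\em If a signed digraph is solvable over some alphabet, for instance the Boolean one, must it be at least nearly solvable over large alphabets?}

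In this paper, we answer in the negative. We give a digraph on $102$ vertices, with only six signed arcs, such that $g(D,2) = k^+ = 33$ and $\limsup_s g(D,s) \le 33 - 1/25$ (Theorem \ref{th:gap} and Example \ref{ex:102}). We then determine all the non-empty sets $A$ for which a guessing number can be equal to $k^+$ on $A$ and bounded away from $k^+$ outside $A$: they are the finite and the cofinite sets (Theorem \ref{th:main}). In particular, the Boolean guessing number can exceed all the others by an amount linear in the number of vertices. The reason is that, over a large alphabet, non-decreasing functions cannot split a symbol into independent parts: one of them must carry nearly all of it. Over a small alphabet, the choice of the function which carries the symbol can itself convey a whole message.

We also obtain two results on digraphs whose arcs are all positive. Firstly, if $c^+ < k^+$, then the number of fixed points is $O(s^{k^+-1})$ (Theorem \ref{th:positive}); it was known to be less than $s^{k^+}$ \cite{GRF16}. Secondly, the upper limit of the guessing number of the positive clique $K_n^+$ was placed between $n-3$ and $n-2$ in \cite{GRR15}, where Question 2 asks for the limit when $n \ge 5$. We prove that it exists and is equal to $n-3$ (Theorem \ref{th:clique}).

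Section \ref{sec:circuits} recalls the definitions and reduces the construction of digraphs to that of acyclic circuits. Section \ref{sec:small} builds the digraphs which favour prescribed alphabets. Section \ref{sec:positive} deals with positive digraphs, and Section \ref{sec:comparison} compares the different classes of digraphs.

\section{Guessing numbers and circuits} \label{sec:circuits}

\subsection{Networks on a signed digraph} \label{sec:definitions}

In a {\bf signed digraph} $D$ on the vertex set $V$, every arc has a sign in $\{-,0,+\}$. We call $D$ {\bf positive}, {\bf negative} or {\bf unsigned} if all its arcs have sign $+$, $-$ or $0$, respectively. For $s \ge 2$, let $F(D,s)$ be the set of maps $f : [s]^V \to [s]^V$ such that every $f_i$ only depends on the in-neighbours $j$ of $i$, is non-decreasing in $x_j$ if $(j,i)$ is positive, and is non-increasing in $x_j$ if $(j,i)$ is negative. The {\bf guessing number} of $D$ is
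$$
	g(D,s) = \max_{f \in F(D,s)} \log_s |\Fix(f)|.
$$
A cycle is {\bf non-negative} if the product of its signs is $0$ or $+$. With $c^+$ and $k^+$ as in the introduction, we have
\begin{equation} \label{eq:bounds}
	c^+ \le g(D,s) \le k^+,
\end{equation}
see \cite{Ric09, GRR15}. A {\bf feedback vertex set} is a set of vertices meeting all cycles, whatever their signs. A fixed point is determined by its values on such a set. Both $g$ and $k^+$ are additive over disjoint unions.

Write $x \le_i y$ if, for every arc $(j,i)$, we have $x_j \le y_j$, $x_j = y_j$ or $x_j \ge y_j$ according as its sign is $+$, $0$ or $-$. The sets of fixed points are described by the guessing graph of \cite{GRR15}, which we use in the following form.

\begin{lemma}[{\cite[Proposition 1 and Theorem 1]{GRR15}}] \label{lem:guessing}
A set $S \subseteq [s]^V$ is contained in $\Fix(f)$ for some $f \in F(D,s)$ if and only if $x \le_i y$ implies $x_i \le y_i$ for all $x,y \in S$ and all $i \in V$.
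\end{lemma}

In particular, $s^{g(D,s)}$ is a non-decreasing function of $s$. The next lemma, which is the usual dual-rail encoding, allows us to use all three signs when constructing negative digraphs.

\begin{lemma} \label{lem:negative}
For every signed digraph $D$ there is a negative digraph $D'$, with twice as many vertices, such that $g(D',s) = g(D,s)$ for all $s$ and every feedback vertex set of $D$ is one of $D'$.
\end{lemma}

\begin{proof}
For every vertex $v$, add a vertex $\bar v$ and the arc $(v, \bar v)$. Keep the negative arcs, replace each positive arc $(v,w)$ by $(\bar v, w)$, and replace each arc $(v,w)$ of sign $0$ by both $(v,w)$ and $(\bar v, w)$. Sign all arcs negatively. The claim on feedback vertex sets is clear.

Given $f' \in F(D',s)$, substituting $f'_{\bar v}(x_v)$ for $x_{\bar v}$ gives a network in $F(D,s)$ with the same number of fixed points. Conversely, extend the fixed points of $f \in F(D,s)$ by $x_{\bar v} = s-1-x_v$. For $w \in V$, the relation $\le_w$ between these states is the same in $D'$ as in $D$. The condition of Lemma \ref{lem:guessing} thus holds at $w$, and it clearly holds at every $\bar v$.
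\end{proof}

\subsection{From circuits to signed digraphs} \label{sec:conversion}

\begin{definition}[Circuit]
A circuit $C$ is an acyclic signed digraph with signs in $\{0,+\}$, together with a finite list of demands. Its vertices are called wires; those of in-degree zero are the inputs and the others are the gates. A demand is an expression $B \to x$, where $B$ is a set of wires and $x$ is an input.

Suppose that every gate is assigned an $[s]$-valued function of the values of its in-neighbours, which is non-decreasing along the positive arcs. Every wire then becomes a function of the inputs, which range freely over $[s]$. The assignment is a solution over $[s]$ if, for every demand $B \to x$, the values on $B$ determine the value of $x$. We denote by $\Sigma(C)$ the set of $s \ge 2$ for which a solution exists.
\end{definition}

We write $u(a,b;c,d)$ to declare a gate $u$ with arcs of sign $0$ from $a,b$ and positive arcs from $c,d$. If there is no semicolon, all the arcs have sign $0$. The notation $B \to x,y$ stands for two demands. We assume that every input is demanded at least once, as we may add $\{x\} \to x$.

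We now turn $C$ into a signed digraph $D(C)$. Each input is sent through one butterfly per demand, as in the reduction of Dougherty and Zeger \cite{DZ06}, and is then fed back to itself, as in \cite{Rii07}. More precisely, let $B_1 \to x, \dots, B_r \to x$ be the demands for the input $x$, and let $\gamma_0 = x$. For $1 \le t \le r$, add three new vertices $\alpha_t, \beta_t, \gamma_t$ with in-neighbourhoods
$$
	N(\alpha_t) = B_t \cup \{\beta_t\}, \qquad N(\beta_t) = \{\alpha_t, \gamma_{t-1}\}, \qquad N(\gamma_t) = \{\alpha_t, \beta_t\},
$$
and add the arc $(\gamma_r, x)$. Do this for every input, and give sign $0$ to all new arcs. No new arc enters a gate, so at a fixed point every wire is still a function of the inputs.

We need to know that this construction also preserves approximate solutions. Throughout, the entropy $H$ and the mutual information $I$ are taken in base $s$, and a vertex is identified with its value at a random fixed point.

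\begin{proposition} \label{prop:conversion}
Let $k$ be the number of inputs of $C$ plus its number of demands, and let $D = D(C)$.
\begin{enumerate}
	\item $D$ has a feedback vertex set of size $k$, and $g(D,s) = k$ if and only if $s \in \Sigma(C)$.

	\item Let $f \in F(D,s)$, and choose a state uniformly from a set $S \subseteq \Fix(f)$ of size $s^{k - \eta}$. Then, for all disjoint sets of inputs $U, U'$ and every demand $B \to x$,
	\begin{equation} \label{eq:approximate}
		H(U \mid U') \ge |U| - \eta \qquad \text{and} \qquad H(x \mid B) \le 2 \eta.
	\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be the set of inputs and $Y$ be the set of all the vertices $\alpha_t$, over all inputs. Then $K = X \cup Y$ is a feedback vertex set of size $k$.

We begin with the second item. We have $H(K) = k - \eta$, and every vertex has entropy at most $1$. Hence for any disjoint $U, U' \subseteq K$,
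$$
	H(U \mid U') \ge H(U \mid K \setminus U) \ge (k - \eta) - (k - |U|) = |U| - \eta.
$$
Consider the demand $B_t \to x$, and let $Y' = Y \setminus \{\alpha_t\}$. The values of $\beta_t$ and $B_t$ determine $\alpha_t$. Together with $Y'$, they then determine $\gamma_t, \beta_{t+1}, \dots, \gamma_r$ and finally $x$. Since $x$ and $B_t$ are functions of $X$, we obtain
$$
	1 \ge H(x, \alpha_t \mid B_t, Y') \ge H(x \mid B_t, Y') + H(\alpha_t \mid X, Y') \ge H(x \mid B_t, Y') + 1 - \eta.
$$
Moreover, $I(x ; Y' \mid B_t) \le I(X ; Y') = H(X) - H(X \mid Y') \le \eta$. Thus $H(x \mid B_t) \le 2\eta$.

If $g(D,s) = k$, we apply this with $\eta = 0$. The inputs are then uniform on $[s]^X$ and $H(x \mid B) = 0$ for every demand, so the local functions of the gates form a solution. Conversely, given a solution, let $\phi_t$ be a function which recovers $x$ from $B_t$. Use the solution at the gates, and the local functions
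$$
	\alpha_t = \beta_t - \phi_t(B_t), \qquad \beta_t = \alpha_t + \gamma_{t-1}, \qquad \gamma_t = \beta_t - \alpha_t, \qquad x = \gamma_r
$$
modulo $s$ elsewhere. Every assignment of values to $K$ then extends to a fixed point.
\end{proof}

We remark that if $\Sigma(C)$ is not empty, then $k^+ = k$ by \eqref{eq:bounds}.

\section{Signed digraphs which favour small alphabets} \label{sec:small}

\subsection{A gap over large alphabets} \label{sec:gap}

The signs enter the proof of the gap only through the following fact. It says that, of two non-decreasing functions of one variable, the locally finer one almost determines the other.

\begin{lemma} \label{lem:nested}
Let $\phi, \psi : [s] \to [s]$ be non-decreasing, and let $R$ be the set of all $p \in [s]$ such that $|\phi^{-1}(\phi(p))| \le |\psi^{-1}(\psi(p))|$. Then $\psi$ takes at most two values on any subset of $R$ on which $\phi$ is constant.
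\end{lemma}

\begin{proof}
Suppose that $p_1 < p_2 < p_3$ in $R$ have the same image under $\phi$ and distinct images under $\psi$. Then $\psi^{-1}(\psi(p_2))$ lies strictly between $p_1$ and $p_3$, while $\phi^{-1}(\phi(p_2))$ contains the whole interval from $p_1$ to $p_3$. This contradicts $p_2 \in R$.
\end{proof}

\begin{theorem} \label{th:gap}
Let $A$ be a finite non-empty set of integers greater than $1$, and let $M = \sum_{j \in A} j^2$. There is a signed digraph $D$ such that $g(D,s) = k^+$ for all $s \in A$ and
$$
	\limsup_{s \to \infty} g(D,s) \le k^+ - \frac{2}{15M - 10}.
$$
\end{theorem}

\begin{proof}
Let $P$ be the disjoint union of the planes $\Z_j^2$ for $j \in A$, so that $|P| = M$. A {\em line} is a level set, in one of these planes, of one of the three functions $x$, $y$ and $z = x+y$. We call that function the {\em direction} of the line $\ell$ and denote it by $c_\ell$. Every point lies on three lines, one in each direction. Any two of $x,y,z$ determine a point of the plane, so two distinct points lie on at most one common line. A {\em cover} is a set of lines whose union is $P$.

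The circuit $C$ has four inputs $x,y,p,q$ and the gates
$$
	z(x,y), \qquad W_\ell(x,y;p) \ \text{ for every line } \ell, \qquad E_a(x,y,q) \ \text{ for every } a \in P.
$$
We also regard $c_\ell$ as one of the wires $x,y,z$. The demands are
\begin{align}
	\label{eq:d1} \{x,z\} \to y \quad \text{and} \quad \{y,z\} &\to x, \\
	\label{eq:d2} \{x,y\} \cup \{W_\ell : \ell \in L\} &\to p && \text{for every minimal cover } L,\\
	\label{eq:d3} \{E_a, W_\ell, c_\ell\} &\to q && \text{whenever } a \notin \ell,\\
	\label{eq:d4} \{q\} \cup \{E_a : a \ne b\} &\to x,y && \text{for every } b \in P.
\end{align}
Let $D = D(C)$ and let $k$ be as in Proposition \ref{prop:conversion}.

We first give a solution for $s \in A$. View $\omega = (x,y)$ as a point of $\Z_s^2 \subseteq P$ and, working modulo $s$, let
$$
	z = x+y, \qquad
	W_\ell = \begin{cases}
		p & \text{if } \omega \in \ell,\\
		y & \text{if } \omega \notin \ell \text{ and $\ell$ has direction } x,\\
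		x & \text{otherwise,}
	\end{cases}
	\qquad
	E_a = \begin{cases}
		q+1 & \text{if } \omega = a,\\
		q & \text{otherwise.}
	\end{cases}
$$
Each $W_\ell$ is non-decreasing in $p$, and \eqref{eq:d1} and \eqref{eq:d2} are clearly met. For \eqref{eq:d3}, the value of $c_\ell$ tells whether $\omega \in \ell$. If so, then $\omega \ne a$ and $q = E_a$. If not, then $W_\ell$ and $c_\ell$ give $\omega$, and $q$ is recovered from $E_a$. For \eqref{eq:d4}, $\omega$ is the point $a \ne b$ with $E_a \ne q$ if there is one, and is $b$ otherwise. Thus $g(D,s) = k = k^+$ for all $s \in A$.

Now let $s$ be large and let $f \in F(D,s)$ have $s^{g(D,s)}$ fixed points. All the terms $o(1)$ below are bounded by a constant depending on $A$, divided by $\log s$. The idea is to find a point $b$ whose three lines each carry the whole of $p$. Those lines have no room left for information on $(x,y)$, and this will force the gates $E_a$ with $a \ne b$ to be useless.

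We first choose $b$. Consider a fixed point, with values $x,y,p$ at the first three inputs. For every line $\ell$, let $\lambda_\ell$ be the number of $p' \in [s]$ such that the local function of $W_\ell$ takes the same value at $(x,y,p')$ as at $(x,y,p)$. For every $a \in P$, let $\ell(a)$ be a line through $a$ with $\lambda_{\ell(a)}$ maximum, and let $b$ be a point with $\lambda_{\ell(b)}$ minimum. Then
\begin{equation} \label{eq:finest}
	\lambda_\ell \le \lambda_{\ell(a)} \qquad \text{for all } \ell \ni b \text{ and all } a \in P.
\end{equation}
There are at most $M 3^M$ possibilities for $b$ and the lines $\ell(a)$. Let $S$ be a largest set of fixed points for which these choices are the same, and write $|S| = s^{k - \eta}$. Then
$$
	\eta \le k - g(D,s) + o(1).
$$
From now on, entropies refer to the uniform distribution on $S$, for which \eqref{eq:approximate} holds.

Let $\ell$ be a line through $b$. By \eqref{eq:finest} and Lemma \ref{lem:nested}, we have $H(W_{\ell(a)} \mid W_\ell, x, y) \le \log_s 2$ for all $a$. The lines $\ell(a)$ contain a minimal cover, so \eqref{eq:d2} yields $H(p \mid W_\ell, x,y) \le 2\eta + o(1)$. Hence
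$$
	H(W_\ell \mid x,y,q) \ge H(p \mid x,y,q) - H(p \mid W_\ell, x,y,q) \ge 1 - 3\eta - o(1),
$$
and since $H(W_\ell) \le 1$,
\begin{equation} \label{eq:blind}
	I(W_\ell \,;\, x,y,q) \le 3 \eta + o(1).
\end{equation}

Let $a \notin \ell$ and $c = c_\ell$. As $W_\ell$ and $c$ are functions of $x,y,p$, we have $H(q \mid W_\ell, c) \ge 1 - \eta$. The demand \eqref{eq:d3} then gives
$$
	H(E_a \mid W_\ell, c, q) = H(E_a \mid W_\ell, c) + H(q \mid E_a, W_\ell, c) - H(q \mid W_\ell, c) \le 3 \eta.
$$
As $E_a$ and $c$ are functions of $x,y,q$, we deduce from \eqref{eq:blind} that
\begin{equation} \label{eq:one_direction}
	H(E_a \mid c,q) = H(E_a \mid W_\ell, c,q) + I(E_a ; W_\ell \mid c,q) \le 6 \eta + o(1).
\end{equation}

Any point $a \ne b$ misses at least two lines through $b$, so \eqref{eq:one_direction} holds for two distinct directions $c$ and $c'$. By \eqref{eq:d1} we have $H(x,y \mid c,c') \le 2\eta$, whence
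$$
	I(c;c' \mid q) \le 2 - H(c,c' \mid q) \le 2 - H(x,y \mid q) + 2 \eta \le 3 \eta.
$$
We now use the standard inequality for common information (see \cite{HRSV00}). Since
$$
	I(E_a ; c \mid q) \le I(E_a, c' ; c \mid q) \le I(c;c' \mid q) + H(E_a \mid c',q),
$$
we obtain, for all $a \ne b$,
$$
	H(E_a \mid q) \le H(E_a \mid c,q) + H(E_a \mid c',q) + I(c;c' \mid q) \le 15 \eta + o(1).
$$
Finally, the two demands \eqref{eq:d4} for the point $b$ give
$$
	2 - \eta \le H(x,y \mid q) \le 4 \eta + \sum_{a \ne b} H(E_a \mid q) \le (15M - 11) \eta + o(1).
$$
Thus $\eta \ge 2/(15M-10) - o(1)$, as required.
\end{proof}

\begin{example} \label{ex:102}
For $A = \{2\}$, the points and lines are the vertices and edges of $K_4$, and the minimal covers are the three perfect matchings and the four stars. The circuit has $15$ wires and $2 + 7 + 12 + 8 = 29$ demands. Therefore $D$ has $102$ vertices, and
$$
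	g(D,2) = k^+ = 33, \qquad \limsup_{s \to \infty} g(D,s) \le 33 - \frac{1}{25}.
$$
All arcs have sign $0$, except for the six positive arcs $(p, W_\ell)$. If these six signs are replaced by $0$, the guessing number tends to $33$.
\end{example}

\subsection{Prescribing the optimal alphabets} \label{sec:prescribing}

Theorem \ref{th:gap} leaves finitely many alphabets outside $A$ undecided. We exclude them by means of switches. The use of switches to store bits in a network code, and of demands to constrain those bits, is due to Li \cite{Li21}, who works with some messages and edges of fixed size. Here all wires have the same alphabet, and the switches come from monotonicity.

\begin{lemma} \label{lem:switch}
The only non-decreasing bijections of $[s]^2$ are $(u,v) \mapsto (u,v)$ and $(u,v) \mapsto (v,u)$.
\end{lemma}

\begin{proof}
Some power of such a bijection is the identity, so it is an automorphism of the partial order. It therefore permutes the elements whose down-set is a chain. These form the two axes, which are then either fixed pointwise or exchanged. Every other element is the join of two elements of the axes.
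\end{proof}

\begin{proposition} \label{prop:spectrum}
Every non-empty set of integers greater than $1$ which is finite or cofinite is equal to $\Sigma(C)$ for some circuit $C$.
\end{proposition}

\begin{proof}
The sets $\Sigma(C)$ are closed under intersection, by taking disjoint unions of circuits. It is thus enough to obtain $\{2,\dots,j\}$ and $\{j, j+1, \dots\}$ for every $j \ge 2$, and to prove closure under union.

{\em The set $\{2,\dots,j\}$.} Take inputs $y,p,q$, a gate $w(y,q)$, and gates $r_i(w)$, $U_i(y;p,r_i)$ and $V_i(y;p,r_i)$ for $i \in [j]$. The demands are
$$
	\{w,q\} \to y, \qquad \{y,U_i,V_i\} \to p,q, \qquad \{y,U_i,U_{i'}\} \to p \quad (i \ne i'), \qquad \{p,U_0,\dots,U_{j-1}\} \to q.
$$
If $s \le j$, let $w = y+q$ and $r_i = w - i$ modulo $s$. Let $(U_i,V_i)$ be $(r_i,p)$ if $y=i$ and $(p,r_i)$ otherwise. Then $U_y = q$ and $U_i = p$ for $i \ne y$, so $q = \sum_i U_i - (j-1)p$ modulo $s$. The other demands are clearly met.

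Conversely, consider a solution and fix $y$. By the second family of demands, $(p,q) \mapsto (U_i,V_i)$ is a bijection. Hence $q \mapsto w$ and $q \mapsto r_i$ are bijections, and by Lemma \ref{lem:switch} either $U_i = p$ identically or $U_i = r_i$ identically. The latter holds for at most one $i$ by the third family, and for at least one by the last demand; call that index $i(y)$. Suppose that $i(y) = i(y')$ with $y \ne y'$, and choose $q,q'$ such that $w(y,q) = w(y',q')$. Then $q \ne q'$ by the first demand. However, all the $U_i$ agree at $(y,p,q)$ and $(y',p,q')$, which contradicts the last demand. Thus $y \mapsto i(y)$ is injective and $s \le j$.

{\em The set $\{j,j+1,\dots\}$.} For $i \in [j-1]$, take inputs $a_i,b_i$ and a gate $c_i(a_i,b_i)$. Let $u$ be a gate with a positive arc from every $c_i$. For $i \in [j-1]$, add a gate $d_i(u, (c_{i'})_{i' \ne i}, b_i ; a_i)$ and the demands
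$$
	\{d_i,b_i\} \to a_i, \qquad \{d_i,a_i\} \to b_i.
$$
If $s \ge j$, let $c_i$ be $1$ if $a_i + b_i \ge s$ and $0$ otherwise, and let
$$
	u = \sum_i c_i, \qquad d_i = a_i + b_i - s \Big( u - \sum_{i' \ne i} c_{i'} \Big),
$$
both truncated to the interval from $0$ to $s-1$. These functions respect the signs. The truncation has no effect on the values which occur, so $d_i = a_i + b_i$ modulo $s$ and the demands are met.

Conversely, consider a solution and fix all the inputs except $a_i$ and $b_i$. If $u$ were then constant, the map $a_i \mapsto d_i$ would be a non-decreasing injection for each $b_i$. This gives $d_i = a_i$, and $b_i$ cannot be recovered. So $u$ is not constant, and is therefore larger when $c_i$ takes its greatest value than when $c_i$ takes its least value. The gates $c_i$ depend on disjoint sets of inputs. Raising them one at a time from their least to their greatest values, we obtain $j$ distinct values of $u$, whence $s \ge j$.

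{\em Unions.} Take the disjoint union of two circuits $C_1$ and $C_2$, and add an input $r$. For every old input $x$, add two gates $U_x, V_x$ with positive arcs from $x$ and $r$, and the demands $\{U_x,V_x\} \to x,r$. Replace every old demand $B \to x$ by $B \cup \{U_x\} \to x$. Finally, add $\{U_x,U_{x'}\} \to r$ for all inputs $x$ of $C_1$ and $x'$ of $C_2$.

In a solution, each $U_x$ is equal to $x$ or to $r$ by Lemma \ref{lem:switch}. The last demands force $U_x = r$ for all the inputs of one of the two circuits, whose original demands are then met. Conversely, a solution of one circuit extends by setting $(U_x,V_x) = (r,x)$ on its inputs and $(U_x,V_x) = (x,r)$ on the inputs of the other, whose gates are made constant. The new circuit thus has a solution exactly for $s \in \Sigma(C_1) \cup \Sigma(C_2)$.
\end{proof}

\begin{theorem} \label{th:main}
For a non-empty set $A$ of integers greater than $1$, the following are equivalent.
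\begin{enumerate}
	\item \label{it:signed} There are a signed digraph $D$ and $\epsilon > 0$ such that $g(D,s) = k^+$ for all $s \in A$ and $g(D,s) \le k^+ - \epsilon$ for all other $s \ge 2$.

	\item \label{it:negative} There is a negative digraph with the same property.

	\item \label{it:finite} $A$ is finite or cofinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly \ref{it:negative} implies \ref{it:signed}. Assume \ref{it:signed}. Since $s^{g(D,s)}$ is non-decreasing, every sufficiently large $s \in A$ satisfies
$$
	g(D,s+1) \ge k^+ \frac{\log s}{\log (s+1)} > k^+ - \epsilon,
$$
so that $s+1 \in A$. This proves \ref{it:finite}.

Assume \ref{it:finite}. By Propositions \ref{prop:conversion} and \ref{prop:spectrum}, there is a signed digraph which is solvable exactly for $s \in A$. If $A$ is cofinite, let $D$ be this digraph. If $A$ is finite, let $D$ be its disjoint union with the digraph of Theorem \ref{th:gap}, so that $\limsup_s g(D,s) < k^+$. In both cases $g(D,s) = k^+$ exactly on $A$, and the supremum of $g(D,s)$ outside $A$ is less than $k^+$. Moreover, $D$ has a feedback vertex set of size $k^+$. The negative digraph given by Lemma \ref{lem:negative} then has the same guessing numbers and, by \eqref{eq:bounds}, the same value of $k^+$.
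\end{proof}

Taking disjoint copies of the digraph obtained for $A = \{2\}$ yields the following.

\begin{corollary} \label{cor:boolean}
There are $\epsilon > 0$ and negative digraphs $D$ with an arbitrarily large number $n$ of vertices such that $g(D,2) = k^+$ and $g(D,s) \le g(D,2) - \epsilon n$ for all $s \ge 3$.
\end{corollary}

The difference between the Boolean guessing number and the others is therefore unbounded. Their ratio, however, is close to $1$ in our construction.

\begin{question}
Is there a constant $\kappa$ such that $g(D,2) \le \kappa \limsup_{s \to \infty} g(D,s)$ for every signed digraph $D$?
\end{question}

\section{Positive digraphs over large alphabets} \label{sec:positive}

\subsection{A gap below the feedback bound} \label{sec:positive_gap}

Gadouleau, Richard and Fanchon \cite{GRF16} proved that a positive digraph is solvable only if $c^+ = k^+$. We show that otherwise a whole unit of the guessing number is lost in the limit. The first ingredient is the pattern of fixed points used by Aracena, Richard and Salinas in the Boolean case \cite[Lemma 4]{ARS17}; their argument adapts to all alphabets.

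\begin{lemma} \label{lem:pattern}
Let $U$ be a feedback vertex set of a positive digraph $D$. Suppose that $f \in F(D,s)$ has fixed points $a^i, b^i$ $(i \in U)$ such that $a^i_i > b^i_i$ for all $i$, and $a^j \le b^i$ on $U$ for all $j \ne i$. Then $c^+ \ge |U|$.
\end{lemma}

\begin{proof}
For any fixed points $x$ and $y$, every vertex of $\{v : x_v > y_v\}$ has an in-neighbour in that set. If the set is not empty, it therefore contains a cycle and meets $U$. It follows that $a^j \le b^i$ on all vertices for $j \ne i$, and that each $V_i = \{v : a^i_v > b^i_v\}$ contains a cycle. These sets are disjoint, since $v \in V_i \cap V_j$ would give $a^i_v > b^i_v \ge a^j_v > b^j_v \ge a^i_v$.
\end{proof}

The second ingredient is a theorem of Klazar and Marcus \cite{KM07}, which was applied to the embedding of posets in \cite{MP17}. Let $k \ge 2$ and let $Q \subseteq \Z^k$ be a finite set, no two points of which agree in any coordinate. The theorem gives a constant $\kappa$ such that, for all $s$, every subset of $[s]^k$ with more than $\kappa s^{k-1}$ elements contains a copy of $Q$, that is, $|Q|$ points ordered in each coordinate exactly as those of $Q$.

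\begin{theorem} \label{th:positive}
Let $D$ be a positive digraph. If $c^+ = k^+$, then $g(D,s) = k^+$ for all $s$. Otherwise, $g(D,s) < k^+$ for all $s$, and there is a constant $\kappa$, depending only on $k^+$, such that
$$
	g(D,s) \le k^+ - 1 + \log_s \kappa.
$$
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:bounds}. Suppose that $c^+ < k^+ = k$, so that $k \ge 2$. Let $U$ be a feedback vertex set of size $k$, let $f \in F(D,s)$, and let $S \subseteq [s]^U$ be the projection of $\Fix(f)$; we have $|S| = |\Fix(f)|$. By Lemma \ref{lem:pattern}, $S$ cannot contain all the unit vectors $e_i$ together with all the vectors $(1,\dots,1) - e_i$. Hence $|S| < s^k$, which is the result of \cite{GRF16}.

Now choose $Q = \{a^i, b^i : i \in U\} \subseteq \Z^U$ so that, in every coordinate $i$, the $2k$ values are distinct and satisfy
$$
	a^j_i < b^i_i < a^i_i < b^l_i \qquad \text{for all } j,l \ne i.
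$$
Then $a^i_i > b^i_i$, and $a^j \le b^i$ in all coordinates whenever $j \ne i$. By Lemma \ref{lem:pattern}, $S$ contains no copy of $Q$, and hence $|S| \le \kappa s^{k-1}$.
\end{proof}

In particular, $g(D,s)$ tends to $c^+$ for every positive digraph with $c^+ = k^+ - 1$, and the exponent in the theorem cannot be lowered.

\subsection{The positive clique} \label{sec:clique}

Let $K_n^+$ be the complete loopless digraph with all arcs positive, and let $L(x,y) = |\{i : x_i < y_i\}|$. By Lemma \ref{lem:guessing}, a set of states is fixed by some network on $K_n^+$ if and only if $L(x,y) \ne 1$ for all $x,y$ in the set. For $s=2$ and $n$ large, the order of magnitude of the largest such set was found by Leader and Long \cite{LL14}. We determine it for $n$ fixed and $s$ large.

\begin{theorem} \label{th:clique}
For all $n \ge 5$ and $s \ge 2$, we have
$$
	n^{-6} s^{n-3} \le \max_{f \in F(K_n^+,s)} |\Fix(f)| \le 30\, s^{n-3},
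$$
and in particular $\lim_{s \to \infty} g(K_n^+,s) = n-3$.
\end{theorem}

\begin{proof}
The lower bound is given by the construction in the proof of \cite[Proposition 6]{GRR15}. For the upper bound, by fixing $n-5$ coordinates we may assume that $n=5$. Suppose that $S \subseteq [s]^5$ satisfies $L(x,y) \ne 1$ for all $x,y \in S$, and that $|S| > 30 s^2$.

For a set $T$ of coordinates, write $x <_T y$ if $x \ne y$, $x \le y$, and $x$ and $y$ agree outside $T$. If $|T| = 3$, any two elements of $S$ which agree outside $T$ are comparable, since $L(x,y)$ and $L(y,x)$ cannot both be at least $2$. Each of the ten triples $T$ thus splits $S$ into at most $s^2$ chains. Say that $x \in S$ is {\em inner} if it is not an end of any of these chains. At most $20 s^2$ elements are not inner, so more than $10 s^2$ are.

Call a pair $J$ of coordinates an {\em upper pair} of $x \in S$ if $x <_J x'$ for some $x' \in S$; then $x'$ exceeds $x$ in both coordinates of $J$. Two distinct upper pairs of $x$ are disjoint, for otherwise we would obtain two incomparable elements of $S$ agreeing outside a triple. The upper pairs of $x$ therefore form a matching, and so do its lower pairs, defined symmetrically. The union of two matchings is bipartite, so there is a triple $T(x)$ which contains no upper pair and no lower pair of $x$.

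By the pigeonhole principle, there are two inner elements $x <_T y$ with $T(x) = T(y) = T$. As $T$ contains no upper pair of $x$, we have $x_i < y_i$ for all $i \in T$. Fix a coordinate $e \notin T$. For $j \in T$, let $T_j = (T \setminus \{j\}) \cup \{e\}$ and choose $x^j, y^j \in S$ such that
$$
	x <_{T_j} x^j, \qquad y^j <_{T_j} y.
$$
Since $T \setminus \{j\}$ is neither an upper pair of $x$ nor a lower pair of $y$, we have $y^j_e < y_e = x_e < x^j_e$.

The states $y$ and $x^j$ agree outside the four coordinates of $T \cup \{e\}$. The former is larger at $j$ and the latter is larger at $e$, so each is larger in exactly two coordinates. The same holds for $y^j$ and $x$. Hence there are $u(j), d(j) \in T \setminus \{j\}$ such that
$$
	\{i : y_i > x^j_i\} = \{j, u(j)\}, \qquad \{i : y^j_i > x_i\} = \{j, d(j)\}.
$$
For all $j,l \in T$, the inequalities $y^l \le y$ and $x \le x^j$ give
$$
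	\{i : y^l_i > x^j_i\} \subseteq \{j,u(j)\} \cap \{l, d(l)\}.
$$
If $j \in \{l, d(l)\}$, then $j$ belongs to the set on the left, because $x^j_j = x_j$. That set cannot be a singleton, and so
$$
	j \in \{l,d(l)\} \quad \Rightarrow \quad \{j,u(j)\} = \{l,d(l)\}.
$$
Taking $j=l$ shows that $u=d$. Taking $j = u(l)$ then shows that $u(u(l)) = l$. Thus $u$ is an involution without fixed points on a set of size three, which is impossible.
\end{proof}

\section{Comparison between classes of digraphs} \label{sec:comparison}

Suppose that $D$ is solvable over at least one alphabet. What follows for the other alphabets depends on the signs.
\begin{enumerate}
	\item If $D$ is positive, it is solvable over all alphabets. By Theorem \ref{th:positive}, the same conclusion already holds if $\limsup_s g(D,s) > k^+ - 1$.

	\item If $D$ is unsigned, it is solvable over infinitely many alphabets and $g(D,s)$ tends to $k^+$.

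	\item If $D$ is negative, it may be solvable over exactly the alphabets of any given finite non-empty set of sizes, with $g(D,s)$ bounded away from $k^+$ elsewhere (Theorem \ref{th:main}).
\end{enumerate}
The opposite behaviour also occurs for negative digraphs. By \cite[Proposition 4]{GRR15}, the negative triangle is never solvable, although its guessing number tends to $k^+ = 2$. Solvability over some alphabet and solvability in the limit are therefore equivalent for positive digraphs, while for negative digraphs neither implies the other.

Our results do not decide whether $g(D,s)$ converges for every signed digraph, which is Question 1 of \cite{GRR15}. The digraph of Theorem \ref{th:gap} grows with $A$, so it does not provide a single digraph which favours infinitely many alphabets.

\end{document}
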